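# Global Exponential Distributed Observers for Nonlinear Leaders via Output Exchange on Fixed Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a network of followers can estimate the state of a known nonlinear leader by exchanging output estimates only. We consider smooth time-invariant observers that converge globally and exponentially and are practically input-to-state stable with respect to the measurement, and we call them robust. We prove that a smooth forward complete leader has a robust distributed observer on a fixed leader-rooted digraph if and only if it has a robust centralized observer. Each follower needs $r+1$ extra states, where $r$ is the number of outputs, and the loss of rate is arbitrarily small. The design uses one scalar bound on the graph. Neither bounded trajectories nor a global Lipschitz condition is assumed.

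For differentially observable leaders, such observers exist, at every rate, exactly when the leader is practically output-to-state stable. For leaders in global observable canonical form, the class studied by Xu et al., we also give an output-only observer of the leader's own order with a uniform global exponential error bound.

## I. Introduction

In leader-following control, most followers cannot measure the leader. A distributed observer lets each of them reconstruct the leader's state from its neighbors' messages [2], [3]. For linear systems, the theory now covers unstable dynamics and switching graphs [4], [5].

For nonlinear leaders, Liu and Huang [6] imposed a sign condition on the nonlinearity. Xu, Wang, Wang, Wang and Brahmia [1] replaced it by the geometric conditions of the observable canonical form (OCF). Their Theorem 1 asserts exponential convergence at any speed when the leader's output is bounded. Nonlinear coupling gains, used by Dong and Chen (see the account in [7]) and made adaptive by Wang et al. [7], handle bounded leaders with unbounded Jacobians. All these observers exchange full state estimates.

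However, designs that exchange only outputs come with other restrictions. The high-gain coupling of [8] uses a globally Lipschitz observability form, and the synchronization results of [9] rest on Riemannian metric conditions. The distributed differentiator of [10] is nonsmooth and needs a bounded higher derivative of the output. The output-based observers of [11] address uncertain leaders, through a parametric model on undirected graphs or neural approximation on strongly connected ones.

Much more is known for a single sensor. Astolfi and Praly [12] showed that global complete observability and output-to-state stability yield a globally convergent observer. Their construction bounds the state with a norm estimator [13] driven by the output.

We show that the network can match the single sensor. There are three difficulties. 1) A follower needs the leader's output to run a norm estimator, but it needs a norm estimate to choose a gain that tracks this output. 2) On a graph with cycles, the leader's signal can be cancelled by other messages, so induction on the distance from the leader fails. 3) The gains differ between followers and may grow without bound along with the leader.

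The contributions are as follows, for smooth forward complete leaders and fixed leader-rooted digraphs.

- Robust distributed and robust centralized observers (Definition 2) exist for the same leaders and have the same supremum of rates (Theorem 1).
- For differentially observable leaders, practical output-to-state stability is necessary and sufficient for their existence, at any rate (Theorem 1). The Lie bracket conditions and the boundedness assumption of [1] are not needed.
- For a leader in global OCF, an observer of the same order as in [1] converges globally and uniformly at any rate, with output exchange only and without boundedness (Theorem 2). The constant gain of [1] cannot do this in general (Example 1).

As in [1], the leader's model is known and the gains depend on a bound for the graph. We do not treat switching graphs or unknown parameters.

Section II fixes the setting, and Section III states Theorem 1. Section IV proves it. Section V treats the OCF, Section VI gives examples, and Section VII concludes.

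## II. Preliminaries and Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $D^+$ for the upper right Dini derivative. Differential inequalities hold almost everywhere when inputs are only measurable.

Two elementary facts are used to choose gains. A locally bounded function on a Euclidean space has a smooth majorant. A function on $\mathbb R$ that is bounded above on every half-line $(-\infty,R]$ has a smooth nondecreasing majorant that is constant near $-\infty$.

### B. Graph theory

There are $N$ followers. The arc from follower $j$ to follower $i$ has weight $a_{ij}\ge0$, with $a_{ii}=0$. The arc from the leader to follower $i$ has weight $b_i\ge0$. Let $H=\mathcal L+\mathrm{diag}\{b_i\}$, where $\mathcal L$ is the Laplacian, and write $(Hx)_i=\sum_jH_{ij}x_j$ for vectors $x_j$.

If every follower is reachable from the leader, then $H$ is a nonsingular M-matrix and $H^{-1}$ has nonnegative entries [14]. Put
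$$v=H^{-1}1_N,\qquad d=H^{-T}1_N .$$
For $\nu\ge1$, let $\mathbb G_\nu$ be the set of such graphs for which $N$ and all $H_{ii},v_i,d_i$ are at most $\nu$. Since $H_{ii}v_i\ge1$ and $H_{ii}d_i\ge1$, we also have $v_i,d_i\ge1/\nu$. Every leader-rooted graph lies in some $\mathbb G_\nu$. For the 0–1 weights of [1], a bound on $N$ alone determines an admissible $\nu$.

### C. Differential geometry

The leader is the smooth system
$$\dot w=p(w),\qquad y_0=q(w),\qquad w\in\mathbb R^s,\quad y_0\in\mathbb R^r. \tag{1}$$
It is *differentially observable* if, for some $m$, the map
$$\Phi=\mathrm{col}\{q,L_pq,\dots,L_p^{m-1}q\}:\mathbb R^s\to\mathbb R^{mr}$$
is an injective immersion. Here $L_p$ is the Lie derivative, and $mr>s$ is allowed.

The leader is in *global OCF* if, in global coordinates $\eta_0\in\mathbb R^s$,
$$\dot\eta_0=A_0\eta_0+a(y_0),\qquad y_0=C\eta_0. \tag{2}$$
The matrices $A_0$ and $C$ are block diagonal with $r$ blocks. The $j$th block of $A_0$ is the $s_j\times s_j$ lower shift matrix, and that of $C$ is $[0\ \cdots\ 0\ 1]$. Such coordinates require rank conditions and the vanishing of certain Lie brackets [1, Lemma 1].

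### D. Practical stability

**Definition 1.** A forward complete system $\dot x=f(x,u)$, $y=o(x)$ is *practically input/output-to-state stable* if all its solutions satisfy
$$\|x(t)\|\le\beta(\|x(0)\|,t)+\alpha\Big(\sup_{[0,t]}(\|u\|+\|y\|)\Big) \tag{3}$$
for some $\beta\in\mathcal{KL}$ and some continuous nondecreasing $\alpha\ge0$. We allow $\alpha(0)>0$. We call the property *pISS* when there is no output and *pOSS* when there is no input.

We use the standard facts that pISS is preserved by cascades and by global changes of coordinates.

### E. Problem formulation

**Definition 2.** Consider a smooth system $\dot\chi=\varphi(\chi,y)$ on a Euclidean space, with finitely many smooth estimates $\hat w_i=h_i(\chi)$. It is a *robust observer with rate $\lambda>0$* if the following hold.

- **(R1)** It is pISS with respect to $y$.
- **(R2)** There is a locally Lipschitz function $J(w,\chi)\ge\max_i\|h_i(\chi)-w\|$ such that, when $y=y_0$,
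$$J(w(t),\chi(t))\le M\mathrm e^{-\lambda t}J(w(0),\chi(0)),\qquad t\ge0 .$$
 This holds for all initial states, with one constant $M$ for each bounded set of them.

The simplest choice of $J$ is the norm of the estimation error. A general $J$ accommodates auxiliary states. Neither the observer nor its rate depends on the initial state.

A *centralized* observer has one estimate and no structural constraint. A *distributed* observer consists of $N$ copies of one smooth local observer,
$$\dot x_i=\mathcal F(x_i,\varsigma_i),\qquad y_i=\mathcal Y(x_i)\in\mathbb R^r,\qquad \hat w_i=\mathcal H(x_i),$$
$$\varsigma_i=\sum_{j=1}^Na_{ij}(y_j-y_i)+b_i(y_0-y_i), \tag{4}$$
regarded as one system with input $y_0$. A follower receives only the sum $\varsigma_i$ and does not know whether it is adjacent to the leader. Its message depends only on its state, so $y_0$ cannot be relayed instantaneously.

The problem is to decide which leaders have a robust distributed observer, and at which rates.

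## III. Motivation and Improvement

### A. Existing results and motivation

Theorem 1 of [1] concerns a leader (2) with bounded output on a leader-rooted graph. Its observer is
$$\dot{\hat\eta}_i=A_0\hat\eta_i+a(C\hat\eta_i)+cF_0\Big[\sum_ja_{ij}(\hat\eta_j-\hat\eta_i)+b_i(\eta_0-\hat\eta_i)\Big], \tag{5}$$
where $cF_0$ is a constant gain. We have written the sign of the last term as in the error equation of [1]. This observer needs the full state $\eta_0$. It has two further limitations.

**Example 1.** The leader $\dot w=w^2\sin w$, $y_0=w$ is in OCF, and all its solutions are bounded. Take one follower, $b_1=1$ and $w\equiv0$. For every gain, (5) has nonzero equilibria, given by $\hat\eta\sin\hat\eta=cF_0$. So the gain in [1, Theorem 1] must in general depend on the initial states.

**Example 2.** Consider
$$\dot w_1=w_2,\qquad \dot w_2=w_1+w_2\sin(w_2^2),\qquad y_0=w_1 .$$
It is forward complete, and $\Phi(w)=w$ for $m=2$. The OCF requires $[\tau,ad_p\tau]=0$ for $\tau=(0,1)^T$. This means $\partial^2p_2/\partial w_2^2=0$, which holds on no open set. The set $\{w_1\ge0,\ w_2\ge1\}$ is forward invariant, and the output is unbounded on every solution in it. The Jacobian of $p$ is also unbounded.

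### B. New conditions

We keep only the following assumptions.

**Assumption 1.** The leader (1) is smooth and forward complete.

**Assumption 2.** The graph is fixed, and every follower is reachable from the leader.

### C. New distributed observer

Let $\dot\chi=\varphi(\chi,y)$, $\hat w=h(\chi)$ be a robust centralized observer of order $n$, and put $g=(L_pq)\circ h$. Follower $i$ runs
$$\begin{aligned}
\dot\chi_i&=\varphi(\chi_i,y_i), &\hat w_i&=h(\chi_i),\\
\dot y_i&=g(\chi_i)+k_i\varsigma_i, & k_i&=K(\rho_i)+\|g(\chi_i)\|^2,\\
\dot\rho_i&=-\rho_i+\Gamma(y_i,\varsigma_i),
\end{aligned} \tag{6}$$
and transmits only $y_i$. The smooth scalar functions $K$ and $\Gamma$ are chosen in Section IV-B. The term $g$ is an output predictor of the kind used for sampled measurements in [15]. The scalar $\rho_i$ plays the role of a norm estimator [13], although it has no access to $y_0$.

**Theorem 1.** *Let Assumption 1 hold and let $\lambda>0$. Consider the following statements.*

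*(a) There is a robust centralized observer with rate larger than $\lambda$.*

*(b) For every $\nu\ge1$, one local observer of the form (6) gives a robust distributed observer with rate larger than $\lambda$ on every graph in $\mathbb G_\nu$.*

*(c) On some graph satisfying Assumption 2, there is a robust distributed observer with rate larger than $\lambda$.*

*(d) The leader is pOSS.*

*Then (a), (b) and (c) are equivalent, and they imply (d). Any observer in (a) can be used in (6), which then has order $n+r+1$.*

*If the leader is differentially observable, all four statements are equivalent, and order $mr+r+2$ suffices in (b). In that case, pOSS permits every rate.*

## IV. Proof of Theorem 1

### A. Preparation

We use the following result of Krichman, Sontag and Wang [16, Theorem 1]. Let $f$ and $o$ be smooth, with $f(0,0)=0$ and $o(0)=0$. Suppose (3) holds with $\alpha\in\mathcal K_\infty$ on the interval of existence of every solution. Then there are a smooth proper $V_0\ge0$ and $\alpha_0,\alpha_1\in\mathcal K_\infty$ such that
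$$\nabla V_0(x)\,f(x,u)\le-\alpha_0(\|x\|)+\alpha_1(\|u\|+\|o(x)\|).$$

**Lemma 1.** *If a smooth system satisfies Definition 1, there are a smooth proper $V\ge1$ and a continuous nondecreasing $\gamma\ge0$ such that*
$$\nabla V(x)\,f(x,u)\le-V(x)+\gamma(\|u\|+\|o(x)\|).$$

*Proof.* Let $\vartheta$ be a smooth function with values in $[0,1]$ that vanishes near $0$ and equals $1$ for $\|x\|\ge1$. Consider
$$\dot x=\vartheta(x)f(x,u),\qquad \tilde y=\mathrm{col}\big\{\vartheta(x)o(x),\ x/\sqrt{1+\|x\|^2}\big\},$$
and put $\varrho=\sup_{[0,t]}(\|u\|+\|\tilde y\|)$.

If $\|x(t)\|\le1$, then $\|x(t)\|\le\sqrt2\varrho$. Otherwise $\sqrt2\varrho\ge1$, and (3) applies from the last visit to the unit ball, or from time $0$ if there was none. In both cases,
$$\|x(t)\|\le\beta(\|x(0)\|,t)+\sqrt2\varrho\,\big(1+\beta(1,0)+\alpha(\varrho)\big).$$
The cited theorem therefore gives $V_0$ for the modified system.

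Put $V=\mathrm e^{V_0}$. Then $\nabla V\,f\le-V$ whenever $\|x\|\ge1$ and $\alpha_0(\|x\|)\ge1+\alpha_1(\|u\|+\|o(x)\|+1)$. At all other points, $x$ and $u$ are bounded in terms of $\|u\|+\|o(x)\|$. Hence so is $\nabla V\,f+V$, which gives $\gamma$. ∎

Conversely, integrating such an inequality gives (3). The next lemma is Yoshizawa's converse construction [17].

**Lemma 2.** *Consider a robust observer with rate $\lambda_0$. Write its interconnection with the leader as $\dot z=X(z)$, where $z=(w,\chi)$, and let $0<\lambda_1<\lambda_0$. There is a locally Lipschitz $U\ge J$ such that, along $\dot z=X(z)+\delta$,*
$$D^+U\le-\lambda_1U+L_U\|\delta\|,$$
*where $L_U$ is any Lipschitz constant of $U$ near $z$.*

*Proof.* Let $X_t$ be the flow and put $U(z)=\sup_{t\ge0}\mathrm e^{\lambda_1t}J(X_tz)$. On a ball where (R2) holds with $M\ge1$, the terms with $t>\ln M/(\lambda_0-\lambda_1)$ do not exceed $J(z)$. The supremum can thus be taken over one compact interval, so $U$ is Lipschitz on the ball. Moreover, $U(X_tz)\le\mathrm e^{-\lambda_1t}U(z)$. These two properties give the inequality. ∎

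The following graph estimates hold however much the gains differ from one another.

**Lemma 3.** *On a graph in $\mathbb G_\nu$, let $\dot e_i=u_i+k_i\varsigma_i$, where $\varsigma_i=-(He)_i$ and $k_i(t)\ge0$. Put $E=\max_i\|e_i\|/v_i$. Then*
$$E\le\max_j\|\varsigma_j\|, \tag{7}$$
$$D^+E\le\max_i\frac{\|u_i\|-k_iE}{v_i}, \tag{8}$$
$$D^+\sum_id_i\|\varsigma_i\|\le-\sum_ik_i\|\varsigma_i\|+2\nu^3\max_i\|u_i\|. \tag{9}$$

*Proof.* Inequality (7) follows from $H^{-1}\ge0$. For small $\tau>0$,
$$\|e_i+\tau\dot e_i\|\le(1-\tau k_iH_{ii})\|e_i\|+\tau k_i\sum_ja_{ij}\|e_j\|+\tau\|u_i\|.$$
Thus $D^+\|e_i\|\le\|u_i\|-k_i\sum_jH_{ij}\|e_j\|$. If $\|e_i\|=v_iE$, the sum is at least $E(Hv)_i=E$. This proves (8).

The same computation, applied to $\dot\varsigma_i=-(Hu)_i-\sum_jH_{ij}k_j\varsigma_j$, gives
$$D^+\|\varsigma_i\|\le2\nu\max_j\|u_j\|-\sum_jH_{ij}k_j\|\varsigma_j\|.$$
Multiply by $d_i$ and sum, using $d^TH=1_N^T$ and $\sum_id_i\le\nu^2$. This proves (9). ∎

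The last lemma is a variant of the theorem of Astolfi and Praly [12]. We prove it because we need a prescribed rate and both properties in Definition 2. It combines the high-gain observer [18], a norm estimator, and Praly's dynamic scaling [19].

**Lemma 4.** *Under Assumption 1, a differentially observable pOSS leader has, for every $\lambda>0$, a robust centralized observer of order $mr+1$ with rate $\lambda$.*

*Proof.* Take $V$ and $\gamma$ from Lemma 1, and a smooth $\gamma_1(y)\ge1+\gamma(\|y\|)$. The vector $x=\Phi(w)$ satisfies
$$\dot x=A_mx+B_mL_p^mq(w),\qquad y_0=C_mx,$$
where $(A_m,B_m,C_m)$ is a chain of $m$ integrators in $\mathbb R^r$.

*Construction.* The map $\Phi$ is an embedding on every bounded open ball. So for each integer $j\ge0$ there is a smooth compactly supported $\Pi_j:\mathbb R^{mr}\to\mathbb R^s$ with $\Pi_j(\Phi(w))=w$ on $\{V\le j+1\}$. Set $\Pi_j=0$ for $j<0$. Take a smooth $\theta\ge0$ supported in $(-1,1)$ with $\sum_j\theta(\sigma-j)=1$, and put
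$$\Pi(x,\sigma)=\sum_j\theta(\sigma-j)\Pi_j(x),\qquad f=(L_p^mq)\circ\Pi .$$
Then
$$\Pi(\Phi(w),\sigma)=w\quad\text{whenever }\sigma\ge V(w). \tag{10}$$

Choose a smooth nondecreasing $F\ge1$, constant near $-\infty$, such that $F(\sigma)$ bounds $\sup_x\|f(x,\sigma)\|$ and the Lipschitz constants of $f(\cdot,\sigma)$ and $\Pi(\cdot,\sigma)$. Require also that $F(\sigma)\ge\gamma_1(q(w))$ whenever $V(w)\le\sigma$.

Choose $L$ and a symmetric $P\ge I$ with $P(A_m-LC_m)+(A_m-LC_m)^TP\le-8P$, and write $\|x\|_P^2=x^TPx$. Let
$$\Lambda=\mathrm{diag}\{\kappa I_r,(\kappa+1)I_r,\dots,\bar\kappa I_r\},\qquad\bar\kappa=\kappa+m-1,$$
with $\kappa\ge1$ so large that $P\Lambda+\Lambda P\ge0$. Take $c_0\ge1$ with $P\Lambda+\Lambda P\le2c_0P$ and $\|x\|_P\le c_0\|x\|$.

Let $\bar F$ be a smooth nondecreasing majorant of $c_0\sigma_++(c_0+\bar\kappa)F+F'+\lambda$, and define
$$\frac1{\ell(\sigma)}=\frac1\pi\int_\sigma^\infty\frac{d\tau}{(1+\tau^2)\bar F(\tau)}.$$
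Then $\ell\ge\bar F$ and $0\le\ell'\le\ell^2/\bar F$. With $\ell=\ell(\sigma)$ and $\Delta=\mathrm{diag}\{\ell I_r,\dots,\ell^mI_r\}$, the observer is
$$\begin{aligned}
\dot\sigma&=-\sigma+\gamma_1(y),\\
\dot{\hat x}&=A_m\hat x+B_mf(\hat x,\sigma)+\Delta L(y-C_m\hat x),\qquad \hat w=\Pi(\hat x,\sigma).
\end{aligned}$$

Suppose $\dot\xi=(A_m-\Delta LC_m)\xi+\delta$, and put $\varepsilon=\ell^{-\Lambda}\xi$. Then
$$\dot\varepsilon=\ell(A_m-LC_m)\varepsilon-(\dot\ell/\ell)\Lambda\varepsilon+\ell^{-\Lambda}\delta .$$
Since $-c_0\dot\ell/\ell\le c_0\sigma_+\ell'/\ell\le\ell$, we obtain
$$D^+\|\varepsilon\|_P\le-3\ell\|\varepsilon\|_P+\|\ell^{-\Lambda}\delta\|_P. \tag{11}$$

*Property (R1).* Take $\xi=\hat x$ and $\delta=B_mf+\Delta Ly$. The last term of (11) is at most $c_0(F+\|L\|\|y\|)\le\ell(1+\|L\|\|y\|)$. Therefore
$$\|\varepsilon(t)\|_P\le\mathrm e^{-t}\|\varepsilon(0)\|_P+1+\|L\|\sup_{[0,t]}\|y\|.$$
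The $\sigma$-equation is pISS, and $(\sigma,\varepsilon)$ are global coordinates. This proves (R1).

*Property (R2).* Now let $y=y_0$ and $\xi=\hat x-\Phi(w)$. Put
$$J_1=F(\sigma)\ell^{\bar\kappa}\|\varepsilon\|_P,\qquad J=J_1+(V(w)-\sigma)_++\|\Pi(\Phi(w),\sigma)-w\|.$$
Since $J_1\ge F\|\xi\|$, we have $J\ge\|\hat w-w\|$.

We have $\frac d{dt}(V-\sigma)\le-(V-\sigma)-1$. Hence $\sigma\ge V$ after a time $T$ that is uniform over any bounded set of initial states. After $T$ we have $J=J_1$, $\dot\sigma\le F$ and $\delta=B_m\big(f(\hat x,\sigma)-f(\Phi(w),\sigma)\big)$. Thus
$$\|\ell^{-\Lambda}\delta\|_P\le c_0F\ell^{-\bar\kappa}\|\xi\|\le\ell\|\varepsilon\|_P,$$
and (11) gives
$$D^+J\le\big(F'+\bar\kappa F\ell'/\ell-2\ell\big)J\le(F'-\ell)J\le-\lambda J .$$

On $[0,T]$ the solutions stay in a compact set. By (10), $w=\Pi(\Phi(w),\max\{\sigma,V(w)\})$. It follows that, on this set, $J$ lies between positive constant multiples of $J_0=\|\xi\|+(V-\sigma)_+$, and that $D^+J_0\le cJ_0$ for a constant $c$. Gronwall's inequality on $[0,T]$ completes (R2). ∎

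### B. Main body of the proof

The implication (b)⇒(c) is immediate. For (c)⇒(a), regard the whole network as a centralized observer with estimate $\hat w_1$. For differentially observable leaders, (d)⇒(a) is Lemma 4 with rate $\lambda+1$.

For (a)⇒(d), start the observer at $\chi(0)=0$. By (R1), $\|h(\chi(t))\|$ is bounded by a nondecreasing function of $\sup_{[0,t]}\|y_0\|$. By (R2), $\|w(t)-h(\chi(t))\|\le M_0(\|w(0)\|)\mathrm e^{-\lambda t}$ for a nondecreasing $M_0$. Since $M_0$ is bounded by a constant plus a class $\mathcal K$ function, (3) follows.

It remains to prove (a)⇒(b). Let the centralized observer have rate $\lambda_0$. It suffices to obtain each rate $\lambda\in(0,\lambda_0)$. Fix $\lambda_1\in(\lambda,\lambda_0)$ and take $U$ from Lemma 2. By (d), (R1) and Lemma 1, there are smooth proper $V,W\ge1$ and a common $\gamma$ with
$$\nabla V\,p\le-V+\gamma(\|q\|),\qquad \nabla W\,\varphi(\chi,y)\le-W+\gamma(\|y\|). \tag{12}$$

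**Step 0: Choice of $\Gamma$ and $K$.** Choose a smooth $\Gamma$ with
$$\Gamma(y,\varsigma)\ge1+100\nu\,\gamma(\|y\|+\nu\|\varsigma\|+2). \tag{13}$$
For $R\ge1$, let $Q(R)\ge0$ be a nondecreasing bound for $\|q\|$ and $\|L_pq\|$ on $\{V\le R\}$. With $\sup\emptyset=0$, put
$$\bar y(R)=\nu(2+\nu Q(R)),\qquad \bar u(R)=Q(R)+\sup\{\|g(\chi)\|:W(\chi)\le1+\gamma(\bar y(R))\},$$
$$\Xi(R)=2\nu^3\big(\bar y(R)+Q(R)+\bar u(R)\big).$$

Next choose a smooth nondecreasing $S(R)\ge1+2\nu\gamma(Q(R)+1)$ with the following property. If $V(w)\le R$, $W(\chi)\le R$ and $\|e\|\le1$, then along $\dot w=p(w)$, $\dot\chi=\varphi(\chi,q(w)+e)$,
$$D^+U\le-\lambda_1U+S(R)\|e\|/\nu,\qquad \|g(\chi)-L_pq(w)\|\le S(R)\,U. \tag{14}$$
This is possible by Lemma 2, compactness, and the inequality $\|h(\chi)-w\|\le U$. Put $\Omega=S/(\lambda_1-\lambda)$.

Finally, choose a smooth nondecreasing $K:\mathbb R\to[\nu,\infty)$ such that, for $R\ge1$,
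$$K(R)\ge64\nu\,\gamma(Q(R))\,\Xi(R), \tag{15}$$
$$K(R)\ge\nu^2+2\nu Q(R), \tag{16}$$
$$K(R)\ge\nu\big(\lambda+S'(R)+\nu\,\Omega(R)S(R)\big). \tag{17}$$
The right-hand sides do not involve $K$, and they depend on the graph only through $\nu$.

**Step 1: Property (R1).** In this step $y_0$ is an arbitrary input. We have
$$\dot y_i=g(\chi_i)+k_ib_iy_0-k_i(Hy)_i,$$
with $\|g(\chi_i)\|\le k_i$, $b_i\le\nu$ and $k_i\ge v_i$. Apply (8) to $Y=\max_i\|y_i\|/v_i$. It gives $D^+Y\le1+\nu\|y_0\|-Y$ whenever the right-hand side is nonpositive. Hence, for $t\ge t_0$,
$$Y(t)\le\mathrm e^{-(t-t_0)}Y(t_0)+1+\nu\sup_{[t_0,t]}\|y_0\|. \tag{18}$$
The equations for $\chi_i$ and $\rho_i$ are pISS systems driven by $y_0,\dots,y_N$. So the network is forward complete and pISS.

From now on, $y_0=q(w)$. The errors $e_i=y_i-y_0$ satisfy Lemma 3 with $u_i=g(\chi_i)-L_pq(w)$. Define the open set
$$\mathcal T=\{E<1/\nu\ \text{ and }\ \rho_i>V(w)\text{ for all }i\}.$$

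**Step 2: Every solution enters $\mathcal T$.** The idea is that a follower with the largest $\|\varsigma_i\|$ can bound $\|y_0\|$ from its own data, so its $\rho_i$ rises. Once $\rho_i$ is large, (9) limits the time during which $\varsigma_i$ can stay large.

Fix a solution. There are a time $t_0$ and arbitrarily large times $T$ such that
$$R:=\max_{[t_0,T]}V(w(t))\le2V(w(T)). \tag{19}$$
Indeed, if $V(w(t))$ is unbounded, take $t_0=0$ and times at which it equals its running maximum. Otherwise let $l\ge1$ be its upper limit. Choose $t_0$ so that $V\le4l/3$ afterwards, and choose $T$ with $V(w(T))\ge2l/3$.

Choose $t_1\ge t_0$ with $\mathrm e^{-(t_1-t_0)}Y(t_0)\le1$. Then choose $t_2\ge t_1$ such that, for all $i$, $\mathrm e^{-(t_2-t_1)}W(\chi_i(t_1))\le1$ and $\rho_i\ge0$ on $[t_2,\infty)$. The latter is possible because $\Gamma\ge1$. These times do not depend on $T$.

Fix $T\ge t_2+1$ satisfying (19), and let $I=[T-1,T]$. By (18) and (12), on $I$ we have
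$$\|y_i\|\le\bar y(R),\qquad W(\chi_i)\le1+\gamma(\bar y(R)),$$
and therefore $\|u_i\|\le\bar u(R)$ and $\|\varsigma_i\|\le2\nu(\bar y(R)+Q(R))$. Integrating (9) gives
$$\int_I\sum_ik_i\|\varsigma_i\|\,dt\le\Xi(R). \tag{20}$$

For measurable $\mathcal A\subset I$, put $\mu(\mathcal A)=\int_{\mathcal A}\gamma(\|y_0\|)\,dt$. By (12) and (19), $R/2\le R/\mathrm e+\mu(I)$, so
$$\mu(I)\ge R/8. \tag{21}$$
Cover $I$ by the sets
$$I_0=\Big\{t\in I:\max_j\|\varsigma_j\|\le\frac1{2\nu}\Big\},\qquad I_i=\Big\{t\in I\setminus I_0:\|\varsigma_i\|=\max_j\|\varsigma_j\|\Big\},\quad 1\le i\le N .$$
By (7), $\|y_0\|\le\|y_i\|+\nu\|\varsigma_i\|+1/2$ on $I_0\cup I_i$. Using (13), $\rho_i(T-1)\ge0$ and $100/\mathrm e>36$, we get
$$\rho_i(t)\ge36\nu\,\mu\big((I_0\cup I_i)\cap[T-1,t]\big),\qquad t\in I. \tag{22}$$

Split $I_i$ into $I_i^-$, where $\rho_i<R$, and $I_i^+$, where $\rho_i\ge R$. If $I_i^-$ is nonempty, then $\rho_i\le R$ at its supremum. Applying (22) at that time gives $\mu(I_i^-)\le R/(36\nu)$. Since $N\le\nu$,
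$$\mu\Big(\bigcup_iI_i^-\Big)\le R/36 .$$

On $I_i^+$ we have $k_i\|\varsigma_i\|\ge K(R)/(2\nu)$. By (20), $\bigcup_iI_i^+$ has Lebesgue measure at most $2\nu\Xi(R)/K(R)$. By (15),
$$\mu\Big(\bigcup_iI_i^+\Big)\le\frac{2\nu\,\gamma(Q(R))\,\Xi(R)}{K(R)}\le\frac1{32}\le\frac R{32}.$$

Together with (21), these bounds give $\mu(I_0)\ge R/16$. Let $t_*$ be the largest point of the nonempty compact set $I_0$. By (22), for every $i$,
$$\rho_i(t_*)\ge36R/16>V(w(t_*)).$$
By (7), $E(t_*)\le1/(2\nu)$. So the solution lies in $\mathcal T$ at time $t_*$.

**Step 3: $\mathcal T$ is forward invariant.** Suppose a solution lies in $\mathcal T$ on $[\tau_0,\tau_1)$. There $\|e_i\|\le1$, so (12) and (13) give $\frac d{dt}(\rho_i-V)\ge-(\rho_i-V)$. Hence $\rho_i>V$ also at $\tau_1$.

On the same interval, (16) gives
$$k_i\ge\|g(\chi_i)\|^2+\nu^2+2\nu Q(V(w))\ge2\nu\|u_i\|.$$
By (8), $D^+E\le0$ whenever $E\ge1/(2\nu)$. Thus $E(\tau_1)\le\max\{E(\tau_0),1/(2\nu)\}<1/\nu$, and there is no first exit time.

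**Step 4: Each gain eventually accounts for all followers.** Fix a compact set of initial states. The set $\mathcal T$ is open and forward invariant, and every solution enters it. By continuous dependence and compactness, all these solutions lie in $\mathcal T$ after a common time $T_1$.

Put $\Psi=V(w)+\sum_jW(\chi_j)$. In $\mathcal T$, the norms $\|y_0\|$ and $\|y_j\|$ are at most $\|y_i\|+2$ for all $i,j$. Since $N+1\le100\nu$, (12) and (13) give
$$\tfrac d{dt}(\rho_i-\Psi)\ge-(\rho_i-\Psi)+1 .$$
The states at time $T_1$ form a compact set. So there is a common $T_2\ge T_1$ after which $\rho_i\ge\Psi$, and hence $k_i\ge K(\Psi)$, for all $i$.

**Step 5: Property (R2).** Put $U_i=U(w,\chi_i)$ and
$$J=\max\{U_1,\dots,U_N,\ \Omega(\Psi)E\}.$$
This function is locally Lipschitz and bounds every $\|\hat w_i-w\|$.

Let $t\ge T_2$, and evaluate $S,S',\Omega,K$ at $\Psi$. If $U_i=J$, then (14) and $\|e_i\|\le\nu E$ give
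$$D^+U_i\le-\lambda_1J+SE\le-\lambda_1J+(\lambda_1-\lambda)J=-\lambda J .$$
Now suppose $\Omega E=J$. By (12), $\dot\Psi\le2\nu\gamma(Q(\Psi)+1)\le S$, so $\dot\Omega\le S'\Omega$. By (8) and (14), $D^+E\le\nu SJ-KE/\nu$. Then (17) gives
$$D^+(\Omega E)\le\big(S'+\nu\Omega S-K/\nu\big)J\le-\lambda J .$$
Hence $D^+J\le-\lambda J$ for $t\ge T_2$.

On $[0,T_2]$ the solutions stay in a compact set. There, Lemma 2 and (8) give $D^+U_i\le cE$ and $D^+E\le c\max_iU_i$ for a constant $c$. Since $\Omega(\Psi)$ is smooth and positive, $D^+J\le c'J$ for a constant $c'\ge0$. Therefore
$$J(t)\le\mathrm e^{(c'+\lambda)T_2}\,\mathrm e^{-\lambda t}J(0),\qquad t\ge0 .$$
This proves (R2) and completes the proof of Theorem 1. ∎

**Remark 1.** If $y_0$ is bounded, then $w$ is bounded by (d), and all observer states and gains are bounded by Step 1. This remains true when bounded noises $n_i$ are added to the signals $\varsigma_i$, since (18) only gains the term $\max_i\sup\|n_i\|$. Lemma 2, applied to the whole network, then gives, for $0<\lambda'<\lambda$,
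$$\|\hat w_i(t)-w(t)\|\le c\,\mathrm e^{-\lambda't}+c\max_j\sup_{[0,t]}\|n_j\| .$$
The constant $c$ is uniform over bounded sets of initial states, outputs and noises.

## V. Distributed Observer for Leaders in Observable Canonical Form

For the leaders of [1], no extra state is needed for convergence. Let $G\in\mathbb R^{s\times r}$ be block diagonal. Its $j$th block is the column of coefficients of $(z+\lambda+1)^{s_j-1}$, in increasing powers of $z$. Consider
$$\dot{\hat\eta}_i=A_0\hat\eta_i+a(y_i)+k(y_i,\varsigma_i)\,G\varsigma_i,\qquad y_i=C\hat\eta_i, \tag{23}$$
with $\varsigma_i$ as in (4). Let $l_a(R)$ be the least Lipschitz constant of $a$ on the ball of radius $R$.

**Theorem 2.** *Let the leader (2) satisfy Assumption 1, and let $\lambda>0$ and $\nu\ge1$. There are constants $c$ and $M$, depending only on $\lambda$, $\nu$ and the block sizes, with the following property. Let $k$ be smooth, with*
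$$k(y,\varsigma)\ge c\,\big(1+l_a(\|y\|+2\nu\|\varsigma\|)\big).$$
*Then, on every graph in $\mathbb G_\nu$, every solution of (23) exists for all $t\ge0$ and satisfies*
$$\max_i\|\hat\eta_i(t)-\eta_0(t)\|\le M\mathrm e^{-\lambda t}\max_i\|\hat\eta_i(0)-\eta_0(0)\| .$$

*Proof.* Since $CG=I_r$, we can write $\hat\eta_i-\eta_0=Ge_i+\xi_i$, where $e_i=y_i-y_0$ and $\xi_i\in\ker C$. Put $k_i=k(y_i,\varsigma_i)$ and $\delta_i=A_0Ge_i+a(y_i)-a(y_0)$. Then
$$\dot e_i=C(A_0\xi_i+\delta_i)+k_i\varsigma_i,\qquad \dot\xi_i=(I-GC)(A_0\xi_i+\delta_i).$$

On $\ker C$, the map $(I-GC)A_0$ consists of companion blocks with characteristic polynomials $(z+\lambda+1)^{s_j-1}$. So there is a norm $\|\cdot\|_*$ on $\ker C$ for which
$$D^+\|\xi_i\|_*\le-(\lambda+\tfrac12)\|\xi_i\|_*+\|(I-GC)\delta_i\|_* .$$
Choose $c_1>0$ with $2\nu^3\|CA_0\xi\|\le c_1\|\xi\|_*$ on $\ker C$, and put
$$J=\sum_id_i\|\varsigma_i\|+2c_1\sum_i\|\xi_i\|_* .$$

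At a given time, let $j$ be an index at which $Z=\max_i\|\varsigma_i\|$ is attained. By (7), $\|e_i\|\le\nu Z$ for all $i$. Hence $y_0,\dots,y_N$ all lie in the ball of radius $\|y_j\|+2\nu Z$. With $l=l_a(\|y_j\|+2\nu Z)$, this gives $\|\delta_i\|\le\nu(\|A_0G\|+l)Z$.

By (9), there is a constant $c_2$, depending only on $\lambda$, $\nu$ and the block sizes, such that
$$D^+J\le-k_jZ+c_2(1+l)Z-2c_1\lambda\sum_i\|\xi_i\|_* .$$
Take $c=c_2+\lambda\nu^2$. Since $\sum_id_i\|\varsigma_i\|\le\nu^2Z$, we obtain $D^+J\le-\lambda J$.

By (7) and the bounds on $H_{ii}$, $v_i$ and $d_i$, the function $J$ is equivalent to $\max_i\|\hat\eta_i-\eta_0\|$, uniformly over $\mathbb G_\nu$. This gives the estimate and excludes finite escape. ∎

**Remark 2.** Suppose full states are exchanged, as in [1]. We may then take $q(w)=w$, and every leader has the form (2) with $A_0=0$, $C=G=I$ and $a=p$. Under that information pattern, Theorem 2 therefore applies to every smooth forward complete leader, with no geometric condition.

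## VI. Examples

### A. The leaders of Section III

In Example 1, $l_a(R)\le R^2+2R$. So Theorem 2 applies with $k=c'(1+y_i^2+\varsigma_i^2)$ for a sufficiently large $c'=c'(\lambda,\nu)$.

In Example 2, put $z=w_2-2w_1$ and $V=1+z^2+w_1^2$. Then $\dot z=\theta z+(1+2\theta)w_1$, where $\theta=\sin(w_2^2)-2\in[-3,-1]$. Hence
$$\dot V\le-2z^2+12|z||w_1|+4w_1^2\le-V+1+41y_0^2 .$$
The leader is pOSS and differentially observable. Theorem 1 gives a robust distributed observer of order five, with scalar messages and any prescribed rate.

### B. A leader that is not observable

Consider the Lorenz system
$$\dot w_1=10(w_2-w_1),\quad \dot w_2=28w_1-w_2-w_1w_3,\quad \dot w_3=w_1w_2-\tfrac83w_3,\quad y_0=w_1 .$$
The output vanishes on the invariant $w_3$-axis, so this leader is not differentially observable and has no global OCF. Take the Pecora–Carroll observer [20]
$$\dot\chi_1=10(\chi_2-\chi_1),\quad \dot\chi_2=28y-\chi_2-y\chi_3,\quad \dot\chi_3=y\chi_2-\tfrac83\chi_3,\quad \hat w=\chi .$$
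It satisfies (R1), because $D^+\|(\chi_2,\chi_3)\|\le-\|(\chi_2,\chi_3)\|+28|y|$. When $y=y_0$, the error in the last two coordinates decays at rate $1$, so (R2) holds with $J=\|\chi-w\|$ and rate $1$. Theorem 1 gives a robust distributed observer with scalar messages and any rate below $1$.

### C. Bounded output cannot replace pOSS

Let $\dot w=w$ and $y_0=w\mathrm e^{-w^2}$. The map $\Phi(w)=w\mathrm e^{-w^2}(1,\,1-2w^2)^T$ is an injective immersion, and the output is bounded. Every nonzero solution is unbounded, so the leader is not pOSS. By Theorem 1, it has no robust observer on any graph, at any rate.

## VII. Conclusion

For smooth forward complete leaders on fixed leader-rooted digraphs, a robust distributed observer with output exchange exists exactly when a robust centralized one does, and the supremum of rates is the same. For differentially observable leaders, the exact condition is practical output-to-state stability. For leaders in global OCF, a static nonlinear gain gives uniform global exponential convergence with no extra state. Removing the dependence on the graph bound $\nu$ and allowing switching graphs are left for future work.
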